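\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.}\ }{\par\medskip}
\newcommand{\Eb}{\mathbb E}\newcommand{\Pb}{\mathbb P}\newcommand{\Rb}{\mathbb R}
\newcommand{\Hb}{\mathbb H}\newcommand{\Mb}{\mathbb M}\newcommand{\Vb}{\mathbb V}
\newcommand{\Cb}{\mathbb C}\newcommand{\Ac}{\mathcal A}\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}\newcommand{\Tc}{\mathcal T}\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}\newcommand{\Lc}{\mathcal L}
\newcommand{\pp}{\boldsymbol p}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\vc}{\operatorname{vec}}
\newcommand{\wh}{\widehat}\newcommand{\one}{\mathbf 1}

\begin{document}

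\title{\bf The Oracle Property in High-dimensional Multivariate Stochastic Volatility Models: Sharp Scaling and Infinitely Many Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized least squares on a truncated VAR is a fast way to estimate multivariate stochastic volatility (MSV) models. Poignard and Asai (2023) proved its oracle property when the number $d$ of coefficients satisfies $d^3=o(T)$. We prove it when $\sum_i s_i^2=o(T)$, where $s_i$ counts the nonzero coefficients of equation $i$, and show that this condition is sharp. A recursive estimator removes the condition. It has the oracle property, with possibly exponentially many nonzero coefficients, as soon as the smallest signal dominates $\sqrt{\log d/T}$, a rate that cannot be lowered. We then drop the truncation and the sparsity of the VAR coefficients. When only the structural matrices are sparse, we obtain $\sqrt T$-normality, with the oracle variance, for every bounded linear functional of the whole VAR($\infty$) coefficient sequence. No martingale difference condition is used.
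\end{abstract}

\section{Introduction}

Multivariate stochastic volatility (MSV) models describe the log-variances of $p$ asset returns by a latent vector autoregression. Since Harvey, Ruiz, and Shephard (1994), they have mostly been estimated by Kalman filtering or by simulation: see the review of Asai, McAleer, and Yu (2006). Both become expensive when $p$ is large. Poignard and Asai (2023), hereafter PA, proposed a regression-based alternative. The centered log squared returns have a VAR($\infty$) representation with coefficients $\Psi_1,\Psi_2,\ldots$, and PA fit $m$ lags by least squares with the SCAD penalty of Fan and Li (2001) or the MCP of Zhang (2010). Their main result, Theorem 2, is an oracle property in the form given by Fan and Peng (2004). The zero coefficients are identified, and every normalized linear combination of the others is asymptotically normal.

Three hypotheses limit this theorem. First, the number $d=mp^2$ of coefficients must satisfy $d^3=o(T)$, so that $p=o(T^{1/6})$. Second, the score must be a martingale difference, which the non-Gaussian state space model does not guarantee. Third, the nonzero VAR coefficients must stay away from zero. When the transition matrix $\Phi$ of the log-volatilities is invertible, the coefficient of the last lag is nonzero and exponentially small in $m$. The theorem then does not cover $m\to\infty$.

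Several results on large VARs are related. Kock and Callot (2015) obtained the oracle property of the adaptive LASSO, equation by equation, under Gaussian innovations. Estimation rates were given by Basu and Michailidis (2015), Masini, Medeiros, and Mendes (2022), and Cubadda, Margaritella, and Prifti (2026), and for VARMA models by Wilms et al.\ (2023). Adamek, Smeekes, and Wilms (2023) and Zhang (2023) developed inference on small groups of coefficients or on their maximum error, with dependent innovations. For a latent VAR, Lyu, Kang, and Li (2020) constructed entrywise tests when both noises are Gaussian with scalar covariance matrices. The factor MSV model of Poignard and Asai (2026) has a fixed number of latent volatilities. To our knowledge, none of these works covers all normalized contrasts when there are more nonzero coefficients than observations, or a VAR($\infty$) representation that is both high-dimensional and not sparse.

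Our contributions are the following, where $\log d$ may grow like a power of $T$. We prove that the estimator of PA has the oracle property when the row sparsities satisfy $\sum_is_i^2=o(T)$, and that this is sharp (Theorems \ref{th:ols} and \ref{th:sharp}). We construct a recursive estimator that needs no condition on sparsity other than the optimal condition on signal strength (Theorem \ref{th:rec}). It applies to the parameter of PA and also to $\Phi$ itself. Finally, we estimate the entire sequence $(\Psi_l)_{l\ge1}$ with oracle accuracy in every direction, assuming sparsity of the structural matrices only (Theorem \ref{th:inf}).

The construction combines known devices. Averaged stochastic approximation is due to Polyak and Juditsky (1992), and our covariance recursion follows the constant step analyses of Bach and Moulines (2013) and Jain et al.\ (2018). Serial dependence biases such recursions (Huo, Chen, and Xie, 2022), and discarding data between steps is a known remedy (Nagaraj et al., 2020). The gradient update in our selection step is that of Nguyen et al.\ (2017). The comparison with an oracle trajectory is in the spirit of Fan, Xue, and Zou (2014) and Loh and Wainwright (2017). Unbiased estimation of matrix products from independent samples is used by Kong and Valiant (2018), and the ARMA moment equations of univariate stochastic volatility models by Ahsan and Dufour (2021). The obstacle behind Theorem \ref{th:sharp} is the autoregressive bias computed by Pope (1990). Its accumulation across equations is familiar from dynamic panels (Dhaene and Jochmans, 2015).

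Section \ref{sec:frame} presents the model and the estimators, Section \ref{sec:asym} their large sample theory, and Section \ref{sec:conc} some open points. The assumptions and proofs are in the Appendices.

\textbf{\emph{Notations.}} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner products, and $\one_j$ for the $j$-th coordinate vector. For a random vector, $\|V\|_{L^q}=(\Eb\|V\|^q)^{1/q}$. Semicolons denote vertical stacking. Dimensions and parameters may depend on $T$. The constants $C,c>0$ depend only on the constants in the assumptions and on the fixed tuning constants $a,\gamma$. Results of PA are numbered as in their January 2022 preprint.

\section{Penalized moment framework for MSV}\label{sec:frame}

\subsection{Framework}

The returns follow
\[
y_{it}=e^{h_{it}/2}\varepsilon_{it},\quad i\le p,\qquad h_{t+1}=\mu+\Phi(h_t-\mu)+\eta_t,
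\]
where the $\varepsilon_t$ are i.i.d.\ and centered with correlation matrix $\Gamma$, and the $\eta_t$ are i.i.d.\ $\Nc(0,\Sigma_\eta)$. They are observed at dates $1-m,\ldots,T$. Let $x_t$ and $\zeta_t$ be the centered versions of $(\log y_{it}^2)_{i\le p}$ and $(\log\varepsilon_{it}^2)_{i\le p}$, and let $\alpha_t=h_t-\mu$. Their covariance matrices are denoted by $\Sigma_x,\Sigma_\zeta,\Sigma_\alpha$. Then
\[
x_t=\alpha_t+\zeta_t,\qquad w_t:=x_t-\Phi x_{t-1}=\eta_{t-1}+\zeta_t-\Phi\zeta_{t-1}.
\]
In terms of the linear innovation $u_t$ of $(x_t)$, we have $w_t=u_t+\Xi u_{t-1}$ and $x_t=\sum_{l\ge1}\Psi_lx_{t-l}+u_t$. We also use
\[
K_0=\Eb[w_tx_t^\top]=\Sigma_\eta+\Sigma_\zeta,\qquad K_1=\Eb[w_tx_{t-1}^\top]=-\Phi\Sigma_\zeta .
\]

Let $Z_{t-1}=(x_{t-1};\ldots;x_{t-m})$, $X_t=(x_t;Z_{t-1})$ and $\Sigma=\Eb[X_tX_t^\top]$. We consider three parameter matrices $B$, each solving a linear equation
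\begin{equation}\label{eq:mom}
HB^\top=b,\qquad H=H_0+\Eb[z_tr_t^\top],\quad b=\Eb[z_tx_t^\top].
\end{equation}
\begin{description}
\item[(P)] The parameter of PA: $B=\Psi_{0,1:m}$ is the coefficient of the projection of $x_t$ on $Z_{t-1}$. Here $z_t=r_t=Z_{t-1}$ and $H_0=0$.
\item[(F)] The transition matrix: $B=\Phi$, with $m=2$, $z_t=x_{t-2}$, $r_t=x_{t-1}$ and $H_0=0$. Equation (\ref{eq:mom}) holds because $w_t$ is independent of $x_{t-2}$.
\item[(S)] The structural matrices: $B=(\Phi,K_0,K_1)$, with $m=2$, $z_t=(x_{t-2};x_t;x_{t-1})$, $r_t=(x_{t-1};0;0)$ and $H_0=\operatorname{diag}(0,I_p,I_p)$.
\end{description}
In each design, $\theta_0=\vc(B^\top)$ has dimension $d\ge2$ and nonempty support $\Ac$. The $i$-th column of $B^\top$ is $\beta_i$. It has support $S_i$ of size $s_i$, and $k_T=\sum_is_i$. The $i$-th column of $b$ is $b_i$.

The penalty $\pp(\lambda,\cdot)$ vanishes at zero. For $x>0$ its derivative is $\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a>2$ (SCAD), or $(\lambda-x/a)_+$ with $a>1$ (MCP). Its concavity is $\varsigma=1/(a-1)$ or $\varsigma=1/a$, respectively. Our $\lambda$ is the $\lambda_T/T$ of PA, whose criterion in design (P) is
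\begin{equation}\label{eq:crit}
\frac1{2T}\sum_{t=1}^T\|x_t-\Psi_{1:m}Z_{t-1}\|^2+\sum_{j=1}^d\pp(\lambda,|\theta_j|),\qquad\theta=\vc(\Psi_{1:m}^\top).
\end{equation}

The VAR($\infty$) coefficients are linked to design (S) by the following linear system in $p\times p$ matrices $(\nu_l,\psi_l)_{l\ge1}$, where $\nu_0=I_p$:
\begin{equation}\label{eq:sys}
K_1^\top\nu_{l-1}+(K_0-K_1\Phi^\top)\nu_l+K_1\nu_{l+1}=0,\qquad \psi_l+\nu_l-\Phi^\top\nu_{l-1}=0 .
\end{equation}
Moving the terms in $\nu_0$ to the right, we write it as $\Hc(B)\vartheta=b(B)$, on the Hilbert space of sequences with square-summable Frobenius norms. We shall see that its solution $\vartheta_0$ is unique and satisfies $\psi_l=\Psi_l^\top$ and $\nu_1=-\Xi^\top$.

\subsection{Our proposed approach}

Fix a step size $\gamma\in(0,1]$ and set
\[
\ell=\log(dT),\quad\tau=\min\big\{\lambda\sqrt{T/\log d},\ \log T\big\},\quad L=\lceil\tau\ell\rceil,\quad L_0=\lceil\tau^{1/2}\ell\rceil .
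\]
A \emph{block} is an interval of dates. Within each step below, consecutive blocks are separated by $m+L$ unused dates. From a pair of blocks $I,I'$ of equal length $n$, with sample means $\bar X,\bar X'$, we estimate $\Sigma$ by
\begin{equation}\label{eq:pair}
\frac1{2n^2}\sum_{t\in I,\,t'\in I'}(X_t-X_{t'})(X_t-X_{t'})^\top=\frac1{2n}\sum_{t\in I\cup I'}X_tX_t^\top-\frac{\bar X\bar X'^\top+\bar X'\bar X^\top}2 .
\end{equation}
This does not require the mean of the log squared returns. Substitution in (\ref{eq:mom}) gives estimates $(\wh H_k,\wh b_k)$ from the $k$-th pair. Given estimates $(\wh\Hc_k,\wh b_k)_{k\le L}$ of any linear system, its \emph{averaged solution} is the vector $\bar\vartheta$ defined by
\begin{equation}\label{eq:avg}
\vartheta^0=0,\qquad\vartheta^k=\vartheta^{k-1}+\gamma(\wh b_k-\wh\Hc_k\vartheta^{k-1}),\qquad\bar\vartheta=\frac1{L-L_0}\sum_{k=L_0+1}^L\vartheta^{k-1}.
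\end{equation}
Let $\Tc(z)=\arg\min_x\{(x-z)^2/2+\gamma\pp(\lambda,|x|)\}$, applied to vectors coordinatewise.

\begin{description}
\item[Step A (selection).] Use $L$ pairs of blocks, the $k$-th having length $n_k=\lfloor T(k^{-2}+L^{-1})/8\rfloor$. For each row $i$, start from $\beta^0=0$ and $\omega^1=\wh b_{1,i}$, and iterate
\[
\beta^k=\Tc(\beta^{k-1}+\gamma\omega^k),\qquad\omega^{k+1}=\omega^k-\wh H_{k+1}(\beta^k-\beta^{k-1}).
\]
Let $\wh S_i$ be the support of $\beta^L$.
\item[Step B (estimation).] Divide the sample anew into $L$ pairs of blocks of equal and maximal length. For each $i$, compute the averaged solution for $((\wh H_k)_{\wh S_i\wh S_i},(\wh b_{k,i})_{\wh S_i})_{k\le L}$, and set the other coefficients to zero. This defines $\wh\theta$.
\item[Step C (all lags, design (S) only).] Divide the sample into $2L$ stretches of equal and maximal length, again separated by $m+L$ dates. Run Step B on each stretch, keeping the same $\wh S_i$, $L$ and $L_0$. This gives matrices $\wh B_k,\wh B_k'$, $k\le L$. Form $(\wh\Hc_k,\wh b_k)$ from (\ref{eq:sys}) by replacing $K_1\Phi^\top$ with $(\wh K_{1,k}\wh\Phi_k'^\top+\wh K_{1,k}'\wh\Phi_k^\top)/2$, and elsewhere replacing $B$ with $(\wh B_k+\wh B_k')/2$. Let $\wh\vartheta$ be the averaged solution.
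\end{description}
System (\ref{eq:sys}) couples neighboring lags only, so each iterate in Step C has finitely many nonzero terms. The three steps involve only matrix products and scalar thresholding.

\section{Asymptotic properties}\label{sec:asym}

The assumptions on the model are stated in Appendix \ref{app:proofs}. Assumption \ref{as:model} asks for geometric stability of $\Phi$ and bounded eigenvalues. Assumption \ref{as:mom} is a moment condition on $\zeta_t$, which we verify for Gaussian $\varepsilon_t$ with a well-conditioned $\Gamma$. Assumption \ref{as:pers}, used in designs (F) and (S), says that every linear combination of log-volatilities is positively autocorrelated. The rate conditions are
\begin{equation}\label{eq:rate}
m^2\log^8(dT)=o(T),\qquad\lambda\sqrt{T/\log d}\to\infty,\qquad\min_{j\in\Ac}|\theta_{0,j}|\ge(a+1)\lambda .
\end{equation}
They follow from the rate conditions of PA. They also ensure that the blocks above fit in the sample for large $T$.

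Define the score $g_t=z_t(x_t-Br_t)^\top-H_0B^\top$, its sums $G_I=\sum_{t\in I}\vc(g_t)$ and $G=G_{\{1,\ldots,T\}}$, and
\[
\Hb=I_p\otimes H,\qquad\Mb=\operatorname{Var}(T^{-1/2}G),\qquad\Vb=\Hb_{\Ac\Ac}^{-1}\Mb_{\Ac\Ac}(\Hb_{\Ac\Ac}^{-1})^\top .
\]
An estimator $\wh\theta$ has the \emph{oracle property} if its support equals $\Ac$ with probability tending to one, and
\[
\sqrt T\,Q_T(\wh\theta-\theta_0)_\Ac\overset{d}{\longrightarrow}\Nc_{\Rb^r}(0,\Cb)
\]
for every fixed $r$ and all deterministic $r\times k_T$ matrices $Q_T$ with $\sup_T\|Q_T\|<\infty$ and $Q_T\Vb Q_T^\top\to\Cb$.

If the eigenvalues of $\Vb$ are bounded below, as PA assume, replacing $Q_T$ by $Q_T\Vb^{-1/2}$ gives their formulation. For a martingale difference score, our $\Mb$ equals theirs. They write $(\Hb^{-1}\Mb\Hb^{-1})_{\Ac\Ac}$ for the variance, but the linear term in their proof has variance $\Vb$.

\subsection{Penalized OLS estimator}

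In this subsection, as in PA, the centered series $x_t$ is treated as observed.

\begin{theorem}\label{th:ols}
Consider design (P) under Assumptions \ref{as:model}--\ref{as:mom} and (\ref{eq:rate}). Let $\wh\theta^{\,o}$ be the least squares estimator restricted to $\Ac$.
\begin{itemize}
\item[(i)] Suppose that $\sum_is_i^2=o(T)$ or $\max_is_i^2\log d=o(T)$. With probability tending to one, $\wh\theta^{\,o}$ is a local minimizer of (\ref{eq:crit}) with support $\Ac$. Moreover, $\|\wh\theta^{\,o}-\theta_0\|=O_p(\sqrt{k_T/T})$.
\item[(ii)] If $\sum_is_i^2=o(T)$, this local minimizer has the oracle property.
\end{itemize}
\end{theorem}

Since $\sum_is_i^2\le m^2p^3\le d^2$, the condition in (ii) is weaker than $d^3=o(T)$ even without sparsity. With boundedly many nonzero coefficients per row, it allows $p=o(T)$. The next result shows that it cannot be relaxed.

\begin{theorem}\label{th:sharp}
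Let $m=1$ and let $s$ divide $p\ge2$. Suppose that $\log^8p=o(T)$, $s^2\log p=o(T)$ and $\liminf ps^2/T>0$. There are MSV models with Gaussian $\varepsilon_t$, satisfying Assumptions \ref{as:model}--\ref{as:mom} and $s_i=s$ for all $i$, for which (\ref{eq:rate}) can be met and the following holds. For every $\lambda$ satisfying (\ref{eq:rate}), no sequence of local minimizers of (\ref{eq:crit}) has the oracle property.
\end{theorem}

\subsection{Recursive estimator $\wh\theta$}

Let $\kappa$ be the lower eigenvalue bound in the assumptions. We take $a$ large enough that $\varsigma<\kappa$, a condition of the type used by Loh and Wainwright (2017).

\begin{theorem}\label{th:rec}
Suppose that Assumptions \ref{as:model}--\ref{as:mom} and (\ref{eq:rate}) hold, together with Assumption \ref{as:pers} in designs (F) and (S), and let $\varsigma<\kappa$. There is $\gamma_0>0$, depending only on $a$ and the constants in the assumptions, such that for every fixed $\gamma\in(0,\gamma_0]$ the estimator $\wh\theta$ of Steps A--B has the oracle property, in each of the three designs.
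\end{theorem}

\begin{remark}
(i) No further restriction is placed on $k_T$ or on the $s_i$. The models built for Theorem \ref{th:sharp} satisfy (\ref{eq:rate}), for a suitable $\lambda$, whenever $s\log p=o(T)$ and $\log^8p=o(T)$. Each row may thus contain almost $T/\log d$ nonzero coefficients, and there may be $\exp(T^c)$ rows for any $c<1/8$.

(ii) Design (F) requires sparsity of $\Phi$ only. The matrices $\Gamma$, $\Sigma_\eta$ and $\Psi_l$ may all be dense.
\end{remark}

The signal condition in (\ref{eq:rate}) is optimal up to an arbitrarily slowly diverging factor. This follows from the usual Fano argument; compare Wainwright (2009).

\begin{proposition}\label{pr:low}
Let $p\to\infty$ and $\log p=o(T)$. For some $c>0$ there is a family of models satisfying Assumptions \ref{as:model}--\ref{as:pers} in which all nonzero coefficients of design (F), and of design (P) with $m=1$, exceed $c\sqrt{\log p/T}$. For large $T$, every estimator misses the support with probability at least $1/2$ in one of these models.
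\end{proposition}

\subsection{Estimator of the VAR($\infty$) coefficients}

Design (P) cannot reach far into the past. The Kalman recursion expresses the lag-$m$ block of $\Psi_{0,1:m}$ as a product of matrices $\Phi\Sigma_\zeta(\Pi+\Sigma_\zeta)^{-1}$ and $\Phi\Pi(\Pi+\Sigma_\zeta)^{-1}$, with positive-definite prediction variances $\Pi$. This block is therefore invertible when $\Phi$ is. By Lemma \ref{le:design}, its norm is at most $Ce^{-cm}$. Hence the signal condition of PA keeps $m$ bounded, and (\ref{eq:rate}) forces $m=O(\log T)$ in design (P). Step C avoids this restriction.

In design (S), let $\bar s$ be the largest number of nonzero entries in a row or column of $B$. Let $\Jc$ be the derivative of the solution of (\ref{eq:sys}) with respect to $\theta_\Ac$, at the true value.

\begin{theorem}\label{th:inf}
Under the conditions of Theorem \ref{th:rec} for design (S), suppose that $\bar sL^2=o(T)$, which holds if $\bar s\log^4(dT)=o(T)$. Then $\|\Jc\|\le C$, and the estimator of Step C satisfies
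\[
\sqrt T\,Q_T(\wh\vartheta-\vartheta_0)\overset{d}{\longrightarrow}\Nc_{\Rb^r}(0,\Cb)
\]
for all deterministic linear maps $Q_T$ into $\Rb^r$ with $\sup_T\|Q_T\|<\infty$ and $Q_T\Jc\Vb\Jc^\top Q_T^\top\to\Cb$.
\end{theorem}

\begin{remark}
(i) The theorem covers every functional $\sum_{l\ge1}\langle A_l,\Psi_l\rangle$ with $\sum_l\|A_l\|_F^2$ bounded. The limit is centered at the true infinite-order coefficients, on which no sparsity or signal condition is imposed. The variance is the one that the delta method gives when the structural support is known.

(ii) Since $\Xi=-\nu_1^\top$, the moving average matrix is covered too. The second step theory of PA treats $(\Phi,\Xi)$ for fixed $p$ only.

(iii) For example, take $\varepsilon_t\sim\Nc(0,I_p)$, $\Sigma_\eta=I_p$ and $\Phi=0.5I_p+0.2U$, with $U$ a cyclic permutation matrix. All assets are then connected, and the theorem applies whenever $\log^8p=o(T)$.
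\end{remark}

\section{Conclusion}\label{sec:conc}

We located the scaling at which the penalized OLS estimator of PA loses the oracle property. We then restored this property for exponentially many coefficients, at the optimal order of signal strength, and extended its distributional part to the full VAR($\infty$) representation under structural sparsity.

Some limitations remain. Our assumptions bear on the model itself and are not logical consequences of the high-level conditions of PA. Like theirs, they exclude pervasive factors. The exponent $8$ in (\ref{eq:rate}) and the logarithmic factor in Theorem \ref{th:inf} are not claimed to be optimal. The variance $\Vb$ is that of the oracle moment estimator, and we do not claim likelihood efficiency. Its estimation, the data-driven choice of $(\lambda,a,\gamma)$ and finite sample performance are not studied here.

\section*{References}
\begin{small}
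\begin{description}\setlength{\itemsep}{0pt}
\item Adamek, R., Smeekes, S., and Wilms, I. (2023). Lasso Inference for High-dimensional Time Series. {\it Journal of Econometrics}, {\bf 235}, 1114--1143.
\item Ahsan, M.N. and Dufour, J.-M. (2021). Simple Estimators and Inference for Higher-order Stochastic Volatility Models. {\it Journal of Econometrics}, {\bf 224}, 181--197.
\item Asai, M., McAleer, M., and Yu, J. (2006). Multivariate Stochastic Volatility: A Review. {\it Econometric Reviews}, {\bf 25}, 145--175.
\item Bach, F. and Moulines, E. (2013). Non-strongly-convex Smooth Stochastic Approximation with Convergence Rate $O(1/n)$. {\it NeurIPS}, {\bf 26}.
\item Basu, S. and Michailidis, G. (2015). Regularized Estimation in Sparse High-dimensional Time Series Models. {\it Annals of Statistics}, {\bf 43}, 1535--1567.
\item Combes, J.M. and Thomas, L. (1973). Asymptotic Behaviour of Eigenfunctions for Multiparticle Schr\"odinger Operators. {\it Communications in Mathematical Physics}, {\bf 34}, 251--270.
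\item Cubadda, G., Margaritella, L., and Prifti, O. (2026). Broken Adaptive Ridge in High-Dimensional Vector Autoregressions. arXiv:2611.18227.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel Jackknife Estimation of Fixed-effect Models. {\it Review of Economic Studies}, {\bf 82}, 991--1030.
\item Fan, J. and Li, R. (2001). Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties. {\it Journal of the American Statistical Association}, {\bf 96}, 1348--1360.
\item Fan, J. and Peng, H. (2004). Nonconcave Penalized Likelihood with a Diverging Number of Parameters. {\it Annals of Statistics}, {\bf 32}, 928--961.
\item Fan, J., Xue, L., and Zou, H. (2014). Strong Oracle Optimality of Folded Concave Penalized Estimation. {\it Annals of Statistics}, {\bf 42}, 819--849.
\item Gin\'e, E., Lata\l a, R., and Zinn, J. (2000). Exponential and Moment Inequalities for $U$-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.
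\item Harvey, A.C., Ruiz, E., and Shephard, N. (1994). Multivariate Stochastic Variance Models. {\it Review of Economic Studies}, {\bf 61}, 247--264.
\item Huo, D., Chen, Y., and Xie, Q. (2022). Bias and Extrapolation in Markovian Linear Stochastic Approximation with Constant Stepsizes. arXiv:2210.00953.
\item Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., and Sidford, A. (2018). Parallelizing Stochastic Gradient Descent for Least Squares Regression. {\it Journal of Machine Learning Research}, {\bf 18}(223), 1--42.
\item Kock, A.B. and Callot, L. (2015). Oracle Inequalities for High Dimensional Vector Autoregressions. {\it Journal of Econometrics}, {\bf 186}, 325--344.
\item Kong, W. and Valiant, G. (2018). Estimating Learnability in the Sublinear Data Regime. {\it NeurIPS}, {\bf 31}.
\item Loh, P.L. and Wainwright, M.J. (2017). Support Recovery Without Incoherence: A Case for Nonconvex Regularization. {\it Annals of Statistics}, {\bf 45}, 2455--2482.
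\item Lyu, X., Kang, J., and Li, L. (2020). Statistical Inference for High-Dimensional Vector Autoregression with Measurement Error. arXiv:2009.08011.
\item Masini, R.P., Medeiros, M.C., and Mendes, E.F. (2022). Regularized Estimation of High-dimensional Vector Autoregressions with Weakly Dependent Innovations. {\it Journal of Time Series Analysis}, {\bf 43}, 532--557.
\item Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least Squares Regression with Markovian Data: Fundamental Limits and Algorithms. {\it NeurIPS}, {\bf 33}.
\item Nguyen, L., Liu, J., Scheinberg, K., and Tak\'a\v c, M. (2017). SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. {\it ICML}, {\bf 34}.
\item Pisier, G. (1986). Probabilistic Methods in the Geometry of Banach Spaces. {\it Lecture Notes in Mathematics}, {\bf 1206}, 167--241.
\item Poignard, B. and Asai, M. (2023). High-dimensional Sparse Multivariate Stochastic Volatility Models. {\it Journal of Time Series Analysis}, {\bf 44}, 4--22.
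\item Poignard, B. and Asai, M. (2026). Factor Multivariate Stochastic Volatility Models of High Dimension. arXiv:2406.19033, version of April 2026.
\item Polyak, B.T. and Juditsky, A.B. (1992). Acceleration of Stochastic Approximation by Averaging. {\it SIAM Journal on Control and Optimization}, {\bf 30}, 838--855.
\item Pope, A.L. (1990). Biases of Estimators in Multivariate Non-Gaussian Autoregressions. {\it Journal of Time Series Analysis}, {\bf 11}, 249--258.
\item Wainwright, M.J. (2009). Information-theoretic Limits on Sparsity Recovery in the High-dimensional and Noisy Setting. {\it IEEE Transactions on Information Theory}, {\bf 55}, 5728--5741.
\item Wilms, I., Basu, S., Bien, J., and Matteson, D.S. (2023). Sparse Identification and Estimation of Large-scale Vector Autoregressive Moving Averages. {\it Journal of the American Statistical Association}, {\bf 118}, 571--582.
\item Zhang, C.-H. (2010). Nearly Unbiased Variable Selection under Minimax Concave Penalty. {\it Annals of Statistics}, {\bf 38}, 894--942.
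\item Zhang, Y. (2023). Statistical Inference of High-dimensional Vector Autoregressive Time Series with Non-i.i.d.\ Innovations. arXiv:2310.07364.
\end{description}
\end{small}

\appendix

\section{Intermediary results}

We use the following known inequalities, in which $q\ge2$ and $C$ is absolute.
\begin{itemize}
\item[(I1)] Burkholder: real martingale differences satisfy $\|\sum_tV_t\|_{L^4}\le C(\sum_t\|V_t\|_{L^4}^2)^{1/2}$.
\item[(I2)] Bernstein: if real $V_t$ are independent and centered with $\|V_t\|_{L^q}\le qa_t$ for all $q$, then $\|\sum_tV_t\|_{L^q}\le Cq(\sum_ta_t^2)^{1/2}$.
\item[(I3)] Minkowski: a random vector satisfies $\|V\|_{L^q}^2\le\sum_j\|\one_j^\top V\|_{L^q}^2$.
\item[(I4)] Gin\'e, Lata\l a, and Zinn (2000, Proposition 3.1): for independent centered vectors $V_t$, with $\sigma^2=\sup_{\|v\|=1}\sum_t\Eb\langle v,V_t\rangle^2$,
\[
\Big\|\sum_tV_t\Big\|_{L^q}\le C\Big(\Eb\Big\|\sum_tV_t\Big\|+\sqrt q\,\sigma+q\big\|\max_t\|V_t\|\big\|_{L^q}\Big).
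\]
\item[(I5)] Pisier (1986): for standard Gaussian $V$ and smooth $f$, $\|f(V)-\Eb f(V)\|_{L^q}\le C\sqrt q\|\nabla f(V)\|_{L^q}$.
\end{itemize}

\begin{lemma}\label{le:quad}
Let $\xi_t$ be independent centered vectors with $\|v^\top\xi_t\|_{L^4}\le C\|v\|$ and $\|\xi_t^\top A\xi_t-\Eb\xi_t^\top A\xi_t\|_{L^4}\le C\|A\|_F$ for all $v,A$. Then every finite sum $V=\sum_{t,t'}\xi_t^\top A_{tt'}\xi_{t'}$ satisfies $\|V-\Eb V\|_{L^4}\le C(\sum_{t,t'}\|A_{tt'}\|_F^2)^{1/2}$.
\end{lemma}

\begin{proof}
The martingale increment of $V$ at time $t$ is $\xi_t^\top A_{tt}\xi_t-\Eb\xi_t^\top A_{tt}\xi_t+\xi_t^\top W_t$, where $W_t=\sum_{t'<t}(A_{tt'}+A_{t't}^\top)\xi_{t'}$. By conditioning, (I1) and (I3),
\[
\|\xi_t^\top W_t\|_{L^4}^2\le C\|W_t\|_{L^4}^2\le C\sum_{t'<t}\|A_{tt'}+A_{t't}^\top\|_F^2 .
\]
Apply (I1) once more.
\end{proof}

The next lemma does not depend on the dimension of the unknown. We apply it in both Steps B and C.

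\begin{lemma}\label{le:avg}
Let $(\wh\Hc_k,\wh b_k)_{k\le L}$ be i.i.d.\ pairs of a bounded operator and a vector on a separable Hilbert space. For deterministic $\Hc$ and $\vartheta$, put $\Delta_k=\wh\Hc_k-\Hc$ and $\wh g_k=\wh b_k-\wh\Hc_k\vartheta$. Let $1\le n\le T/L$, $L_0=o(L)$ and $L_0/\log(pT)\to\infty$. Suppose that $\|\vartheta\|^2\le Cp$, that $\|(I-\gamma\Hc)^k\|\le C\varrho^k$ for a fixed $\varrho<1$, and that, uniformly over unit vectors $v$,
\[
\Eb\langle v,\wh g_1\rangle^2\le C/n,\qquad\Eb\|\Delta_1^\top v\|^2=o(1),\qquad\|\Eb\wh g_1\|+\|\Eb\Delta_1\|=o(T^{-1/2}).
\]
Then, with $\bar g=(L-L_0)^{-1}\sum_{k>L_0}\wh g_k$, the averaged solution (\ref{eq:avg}) satisfies
\[
\sup_{\|v\|=1}\Eb\langle v,\bar\vartheta-\vartheta-\Hc^{-1}\bar g\rangle^2=o\big((nL)^{-1}\big).
\]
If $\Eb\wh g_1=0$ and $\Eb\Delta_1=0$, then also $\|\Eb\bar\vartheta-\vartheta\|\le C\sqrt p\,\varrho^{L_0}$.
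\end{lemma}

\begin{proof}
With $F=I-\gamma\Hc$ and $e^k=\vartheta^k-\vartheta$, we have
\begin{equation}\label{eq:err}
e^k=Fe^{k-1}+\gamma(\wh g_k-\Delta_ke^{k-1}).
\end{equation}
In the unbiased case $\Eb e^k=-F^k\vartheta$, which gives the last claim.

The norm $|v|^2=\sum_{j\ge0}\varrho^{-j}\|(F^\top)^jv\|^2$ is uniformly equivalent to $\|v\|^2$, and $|F^\top v|^2\le\varrho|v|^2$. Let $\sigma_k=\sup_{|v|\le1}\|\langle v,e^k\rangle\|_{L^2}$. Since $\Delta_k$ is independent of $e^{k-1}$,
\begin{equation}\label{eq:mult}
\Eb\langle v,\Delta_ke^{k-1}\rangle^2\le C\sigma_{k-1}^2\,\Eb\|\Delta_k^\top v\|^2=o(1)\,\sigma_{k-1}^2\|v\|^2 .
\end{equation}
Split (\ref{eq:err}) into its conditional mean given the past and an orthogonal remainder. For large $T$,
\[
\sigma_k^2\le\big\{\varrho^{1/2}\sigma_{k-1}+o(T^{-1/2})(1+\sigma_{k-1})\big\}^2+C/n+o(1)\sigma_{k-1}^2\le\varrho^{1/2}\sigma_{k-1}^2+C/n .
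\]
Hence $\sigma_k^2\le Cp\varrho^{k/2}+C/n\le C/n$ for $k\ge L_0$. Summing (\ref{eq:err}) over $k>L_0$ gives
\[
\bar\vartheta-\vartheta-\Hc^{-1}\bar g=\frac{\Hc^{-1}}{L-L_0}\Big\{\frac{e^{L_0}-e^L}\gamma-\sum_{k>L_0}(\Delta_k-\Eb\Delta_k)e^{k-1}-\sum_{k>L_0}(\Eb\Delta_k)e^{k-1}\Big\},
\]
where $\Hc^{-1}=\gamma\sum_jF^j$ is bounded. In a unit direction, the first term has second moment $O(1/(nL^2))$. The second is a martingale sum, with second moment $o(1/(nL))$ by (\ref{eq:mult}). The third has second moment $o(1/(nT))$.
\end{proof}

\section{Proofs}\label{app:proofs}

The constants $\kappa\in(0,1]$, $\rho\in(0,1)$ and $M<\infty$ below do not depend on $T$.

\begin{assumption}\label{as:model}
The sequences $(\varepsilon_t)$ and $(\eta_t)$ are independent, and $(h_t)$ is stationary. Moreover, $\|\Phi^j\|\le M\rho^j$ for all $j\ge0$, $\kappa I\preceq\Sigma_\eta\preceq MI$, and $\Sigma_\zeta\succeq\kappa I$.
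\end{assumption}

\begin{assumption}\label{as:mom}
For all $v$, $A$ and $q\ge2$, we have $\|v^\top\zeta_t\|_{L^q}\le Mq\|v\|$ and $\|\zeta_t^\top A\zeta_t-\tr(A\Sigma_\zeta)\|_{L^4}\le M\|A\|_F$.
\end{assumption}

\begin{assumption}\label{as:pers}
$\Phi\Sigma_\alpha+\Sigma_\alpha\Phi^\top\succeq2\kappa I$.
\end{assumption}

The conditions on $\zeta_t$ hold in the standard Gaussian specification.

\begin{lemma}
If $\varepsilon_t\sim\Nc(0,\Gamma)$ with $\kappa_0I\preceq\Gamma\preceq M_0I$, then Assumption \ref{as:mom} and $\Sigma_\zeta\succeq\kappa I$ hold with constants depending only on $\kappa_0,M_0$.
\end{lemma}

\begin{proof}
For $N\sim\Nc(0,1)$, let $f(x)=\Eb\log(x+N)^2$, $o(x)=\log(x+N)^2-f(x)$ and $f_2(x)=\Eb\,o(x)^2$. The variable $R=(x+N)^2/(1+x^2)$ has mean one. Also $\Eb R^{-1/4}$ is bounded in $x$, as one sees by splitting at $|x+N|=|x|/2$. Thus $\|o(x)\|_{L^q}\le Cq$ uniformly in $x$. Differentiating the Gaussian density gives $f'(x)=\Eb[No(x)]$ and $f_2'(x)=\Eb[No(x)^2]$, so $f$ and $f_2$ are Lipschitz.

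Write $\varepsilon_t=\kappa_0^{1/2}(V+V')$, with independent $V\sim\Nc(0,\Gamma/\kappa_0-I)$ and $V'\sim\Nc(0,I)$. Then $\zeta_t=\bar f+\bar o$, where $\bar f_i=f(V_i)-\Eb f(V_i)$. Given $V$, the $\bar o_i$ are independent, centered and distributed as $o(V_i)$. The bound on linear forms follows from (I5) for $\bar f$ and from (I2), conditionally, for $\bar o$.

For quadratic forms, take $A$ symmetric and note that $\|A\bar f\|_{L^4}\le C\|A\|_F$ by (I3). This bounds the centered version of $\bar f^\top A\bar f$ by (I5), and $\bar f^\top A\bar o$ by (I2) conditionally. Lemma \ref{le:quad}, applied conditionally to the scalars $\bar o_i$, bounds $\bar o^\top A\bar o-\sum_iA_{ii}f_2(V_i)$. The centered version of the last sum is bounded by (I5). Finally, $\Sigma_\zeta\succeq\Eb[f_2(V_1)]I$, and $V_1\sim\Nc(0,1/\kappa_0-1)$.
\end{proof}

From now on, Assumptions \ref{as:model}--\ref{as:mom} and (\ref{eq:rate}) are in force, with Assumption \ref{as:pers} in designs (F) and (S), and $T$ is large. We have $L\le2\ell^2$, $L_0=o(L)$ and $L_0/\ell\to\infty$. The autocovariances $R_h=\Eb[x_{t+h}x_t^\top]$ satisfy $\|R_h\|\le C\rho^{|h|}$.

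Split vectors $v\in\Rb^{p(m+1)}$, and the columns of square matrices $W$ of that size, according to lags. Put $|v|_*=\sum_{l=0}^m\|v^{(l)}\|$ and $|W|_*=\sum_{l=0}^m\|W^{(l)}\|_F$. Let $U_I=\sum_{t\in I}(X_tX_t^\top-\Sigma)$.

\begin{lemma}\label{le:mom}
\begin{itemize}
\item[(i)] For every finite set $I$, $\|\langle W,U_I\rangle\|_{L^4}\le C|I|^{1/2}|W|_*$.
\item[(ii)] For an interval $I$ of length $n\in[m^2\ell^6,T]$, any matrix $A$ and $2\le q\le4\ell$,
\[
\|AU_Iv\|_{L^q}\le C\sqrt n\,(\|A\|_F+\sqrt q\|A\|)\,|v|_* .
\]
\item[(iii)] The mean $\bar X$ over $n$ consecutive dates satisfies $\|v^\top\bar X\|_{L^q}\le Cq|v|_*/\sqrt n\le Cq\sqrt{m/n}\,\|v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $\xi_t=(\zeta_t;\eta_{t-1})$ are i.i.d. They satisfy Assumption \ref{as:mom} with a larger constant, the cross term being handled by conditioning. We have $x_t=\sum_{j\ge0}\Theta_j\xi_{t-j}$ with $\|\Theta_j\|\le C\rho^j$, so (iii) follows from (I2).

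Let $\bxi_t=(\xi_t;\ldots;\xi_{t-m})$. Expand the left factor of $X_tX_t^\top$ as $\sum_j(I\otimes\Theta_j)\bxi_{t-j}$, and each lag of the right factor in the $\xi_t$. By the triangle inequality, it suffices to bound, uniformly in $h\in\mathbb Z$, the centered versions of
\[
\sum_{t\in I}\bxi_t^\top W\xi_{t-h}\qquad\text{and}\qquad\sum_{t\in I}A\bxi_t\,(v^\top\xi_{t-h}),
\]
with $\|W\|_F$ and $\|v\|$ in place of $|W|_*$ and $|v|_*$. In the first sum, the ordered pairs $(t-l,t-h)$ are distinct for distinct $(t,l)$. Lemma \ref{le:quad} gives the bound $C|I|^{1/2}\|W\|_F$, which proves (i).

For the second sum, let $\|v\|=1$ and cut $I$ into batches of $m+1$ consecutive dates, the last possibly shorter. Each centered batch sum $V_j$ shares innovations with a number of other batches bounded by an absolute constant. A greedy coloring therefore splits the $V_j$ into boundedly many classes of independent vectors. Apply (I4) to each class. By the bound just proved, its first two terms are at most $C\sqrt n\|A\|_F$ and $C\sqrt{qn}\|A\|$. By H\"older's inequality, (I2) and (I3), $\|V_j\|_{L^{4\ell}}\le Cm\ell^2\|A\|_F$. Since $n^{1/(4\ell)}\le e$, the third term is at most $Cm\ell^3\|A\|_F\le C\sqrt n\|A\|_F$.
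\end{proof}

The next lemma uses the exponential weighting argument of Combes and Thomas (1973). For Theorems \ref{th:ols} and \ref{th:sharp}, which involve no step size, we apply it with $\varsigma$ replaced by $0$.

\begin{lemma}\label{le:design}
Let $\varsigma<\kappa$, let $\gamma$ be fixed and small enough, and put $F=I-\gamma H$. There are a constant $\varrho<1$ and a diagonal matrix $\Lambda\succeq I$ such that:
\begin{itemize}
\item[(i)] $\|\Lambda F\Lambda^{-1}\|\le\varrho(1-\gamma\varsigma)$;
\item[(ii)] $\|(FP)^k\|\le C\varrho^k$ for every coordinate projection $P$, and $\|H_{SS}^{-1}\|\le C$ for every $S$;
\item[(iii)] $\|\Lambda^2B^\top\|\le C$, and $|\tilde v|_*\le C\|\Lambda v\|$ when $\tilde v^\top X_t=v^\top r_t$.
\end{itemize}
In design (P), $\Lambda$ equals $e^{\iota l}I_p$ at lag $l$, for a constant $\iota>0$.
\end{lemma}

\begin{proof}
If $A+A^\top\succeq2\kappa I$, $\|A\|\le C_0$ and $\gamma\le(\kappa-\varsigma)/C_0^2$, then
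\[
\|I-\gamma A\|^2\le1-\gamma(\kappa+\varsigma)\le(1-\gamma\varsigma)^2-\gamma(\kappa-\varsigma).
\]
This applies to $H$ in design (P), because $\Sigma_\zeta\succeq\kappa I$. It also applies in design (F), where $H=\Sigma_\alpha\Phi^\top$, and there we take $\Lambda=I$.

In design (P), for $j=1,2$, we have $\|\Lambda^jH\Lambda^{-j}-H\|\le C\sum_h(e^{2\iota|h|}-1)\rho^{|h|}$, which tends to zero with $\iota$. For small $\iota$, this gives (i), $\|\Lambda^2F\Lambda^{-2}\|\le\varrho$ and $\|\Lambda^2b\|\le C$. Since $B^\top=\gamma\sum_kF^kb$, the first part of (iii) follows. The second part is the Cauchy--Schwarz inequality.

In design (S), take $\Lambda=\operatorname{diag}(C_1I_p,I_p,I_p)$ with a large constant $C_1$. Then $\Lambda H\Lambda^{-1}$ is within $C/C_1$ of $\operatorname{diag}(\Sigma_\alpha\Phi^\top,I_p,I_p)$, which gives (i). In designs (F) and (S), (iii) is immediate.

For (ii), either $\|F\|\le\varrho$, or $\Lambda$ is bounded and commutes with $P$. Finally, $H_{SS}^{-1}=\gamma\sum_k(F_{SS})^k$.
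\end{proof}

Let $P_i$ be the coordinate projection on $S_i$. By Lemma \ref{le:design}(iii) and (\ref{eq:rate}), $\sum_{j\in S_i}\Lambda_{jj}^4\le C\lambda^{-2}$. Hence $\|\Lambda P_i\|^2\le C/\lambda$ and $s_i\le\|\Lambda P_i\|_F^2\le C\min(\lambda^{-2},d/\lambda)$. It follows that
\begin{equation}\label{eq:small}
\frac LT\max_i\big(\|\Lambda P_i\|_F^2+\ell\|\Lambda P_i\|^2\big)\to0 .
\end{equation}
Indeed, $\lambda\ge T^{-1/2}$, so the second term is $O(\ell^3T^{-1/2})$. If $d\ge T^{1/4}$, then $L\le10\tau\log d$ and the first term is at most $C\tau\log d/(T\lambda^2)\le C/\tau$. Otherwise it is $O(\ell^2T^{-1/4})$.

By Lemma \ref{le:design}(iii), the operator norms of the $p\times p$ blocks of $B$ have a bounded sum. Thus $\langle v,G_I\rangle=\langle W,U_I\rangle$ for some $W$ with $|W|_*\le C\|v\|$, and Lemma \ref{le:mom}(i) yields, for every finite set $I$,
\begin{equation}\label{eq:score}
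\|\langle v,G_I\rangle\|_{L^4}\le C|I|^{1/2}\|v\| .
\end{equation}

For a given layout of blocks, let $\Pb^*$ be the law under which the blocks $(X_t)_{t\in I}$ are independent and keep their marginal laws. In Step C, the blocks are those used by the $2L$ runs of Step B.

\begin{lemma}\label{le:clt}
\begin{itemize}
\item[(i)] In each of Steps A--C, the total variation distance between the true law of the blocks and $\Pb^*$ tends to zero.
\item[(ii)] If $\|v_T\|\le C$ and $v_T^\top\Mb v_T\to\sigma^2$, then $T^{-1/2}\langle v_T,G\rangle\to\Nc(0,\sigma^2)$ in law. Moreover, $\sqrt T\langle v_T,G_\Ic/|\Ic|-G/T\rangle\to0$ in $L^4$ whenever $\Ic\subset\{1,\ldots,T\}$ and $|\Ic|/T\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $\alpha_t$, the vector $\alpha_{t+j}$ is Gaussian with mean $\Phi^j\alpha_t$ and a deterministic covariance matrix $\succeq\kappa I$. Comparison with an independent stationary starting point shows that its expected distance to the stationary law is at most $C\sqrt p\rho^j$. The process $(\alpha_t,\zeta_t)$ is Markov, and different blocks involve dates at least $L$ apart. Detaching the at most $4L^2$ blocks one at a time gives the bound $CL^2\sqrt p\rho^L\to0$.

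(ii) The second claim follows from (\ref{eq:score}). We may therefore restrict the sum to the $2L$ blocks of Step B. Under $\Pb^*$ it is a sum of independent terms whose fourth moments add up to $O(1/L)$, so Lyapunov's theorem applies. The normalized sum has bounded fourth moments under both laws. By (i), its two variances differ by $o(1)$, and the limit transfers to the true law.
\end{proof}

We record what Lemma \ref{le:mom} gives for a pair $(I,I')$ of blocks of length $n$, under $\Pb^*$. The estimator (\ref{eq:pair}) is unbiased, and $\Eb^*\langle W,\bar X\bar X'^\top\rangle^2\le Cm^2\|W\|_F^2/n^2$. Hence, if $n\ge m^2$,
\begin{equation}\label{eq:second}
\Eb^*\Big\langle v,\vc(\wh b-\wh HB^\top)-\frac{G_{I\cup I'}}{2n}\Big\rangle^2\le\frac{Cm^2\|v\|^2}{n^2},\qquad\Eb^*\big\{v^\top(\wh H-H)\one_j\big\}^2\le\frac{C\|v\|^2}n .
\end{equation}
Also $\|A\bar X\bar X'^\top v\|_{L^q}\le Cq^2\sqrt m\,\|A\|_F|v|_*/n$. Hence, if $n\ge m^2\ell^6$ and $2\le q\le4\ell$,
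\begin{equation}\label{eq:high}
\|A(\wh H-H)v\|_{L^q}\le Cn^{-1/2}(\|A\|_F+\sqrt q\|A\|)\|\Lambda v\| .
\end{equation}
The same bound, without the factor $\|\Lambda v\|$, holds for $A(\wh b_i-b_i)$. By the Cram\'er--Wold device, we take $r=1$ in all limit statements.

\begin{proof}[Proof of Theorem \ref{th:ols}]
Let $\Delta=T^{-1}\sum_tZ_{t-1}Z_{t-1}^\top-H$, and let $\bar g_i$ be the $i$-th column of $T^{-1}\sum_tg_t$. Lemma \ref{le:mom}(ii) with $q=2+\log d$ gives the following fact: the maximum of any $O(d^2)$ variables of the form $|v^\top\bar g_i|$ or $|v^\top\Delta\one_j|$, with deterministic $\|v\|\le C$, is $O_p(\sqrt{\log d/T})$. We claim that
\begin{equation}\label{eq:unif}
\max_i\big(\|P_i\Delta P_i\|_F^2+s_i\|P_i\bar g_i\|^2\big)=o_p(1).
\end{equation}
If $\max_is_i^2\log d=o(T)$, this follows from the fact above. If $\sum_is_i^2=o(T)$, it holds because the sum over $i$ has expectation at most $C\sum_is_i^2/T$, by Lemma \ref{le:mom}(i).

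Let $e_i$ be the error of $\wh\theta^{\,o}$ in row $i$. By (\ref{eq:unif}), with probability tending to one, $\|e_i\|\le C\|P_i\bar g_i\|$ for all $i$. This gives the stated rate and $\max_i\|e_i\|_1=o_p(1)$.

Let $J_i$ be $H_{S_iS_i}^{-1}$ padded with zeros. Then $e_i=J_i(\bar g_i-\Delta e_i)$, and minus the gradient of the loss in row $i$ is $(I-HJ_i)(\bar g_i-\Delta e_i)$. Each coordinate of these vectors is at most $|v^\top\bar g_i|+\|\Delta v\|_\infty\|e_i\|_1$ in absolute value, for a bounded deterministic $v$. All coordinates are therefore $o_p(\lambda)$, uniformly.

Thus, with probability tending to one, the coordinates of $\wh\theta^{\,o}$ in $\Ac$ exceed $a\lambda$ in absolute value. There the penalty is locally constant and the gradient vanishes. Outside $\Ac$ the gradient is below $\lambda/2$ in absolute value, while $\pp(\lambda,|x|)\ge\lambda|x|/2$ near zero. Convexity of the loss proves (i).

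For (ii), let $v=(v_i)_{i\le p}$ be a unit vector supported on $\Ac$. With probability tending to one,
\[
\Big|\sum_iv_i^\top(e_i-J_i\bar g_i)\Big|\le C\sum_i\|P_i\Delta J_iv_i\|\,\|P_i\bar g_i\| .
\]
By Lemma \ref{le:mom}(i) and the Cauchy--Schwarz inequality, the right side has expectation at most $C\sum_i\|v_i\|s_i/T\le C(\sum_is_i^2)^{1/2}/T=o(T^{-1/2})$. Lemma \ref{le:clt}(ii) concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Take $\varepsilon_t\sim\Nc(0,I)$, so that the coordinates of $\zeta_t$ are independent with variance $\pi^2/2$ and fourth cumulant $\pi^4$. Let $\Sigma_\eta=(\pi^2/2)(I-\Phi\Phi^\top)$. Then $\Sigma_\alpha=(\pi^2/2)I$, $H=\pi^2I$ and $B=\Phi/2$.

Let $U$ be the leading $s\times s$ submatrix of a Sylvester--Hadamard matrix of order in $[s,2s)$, so that $\|U\|\le\sqrt{2s}$. For a small constant $\varphi>0$, set
\[
\Phi=I_{p/s}\otimes\Phi_0,\qquad\Phi_0=\varphi(2I_s+s^{-1/2}U),\qquad\Psi=\Phi_0/2 .
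\]
Then $\|\Phi\|\le4\varphi$, $\tr\Psi\ge\varphi s/2$, and every entry of $\Psi$ is at least $\varphi/(2\sqrt s)$ in absolute value. Hence the assumptions hold and (\ref{eq:rate}) can be met.

By (\ref{eq:unif}) and $\varsigma<1<\pi^2$, the criterion restricted to $\Ac$ is strictly convex with probability tending to one. By Theorem \ref{th:ols}(i), the only local minimizer with support $\Ac$ is then $\wh\theta^{\,o}$. Let $\wh B$ be the corresponding matrix. We show that $V_T=\sqrt{T/p}\,\tr(\wh B-B)$ has no subsequence with a centered Gaussian limit.

Divide $x_t$ by $\pi$, and consider one of the $p/s$ groups of $s$ series. In this group, put $\tilde u_t=x_t-\Psi x_{t-1}$, $\Delta=T^{-1}\sum_tx_{t-1}x_{t-1}^\top-I_s$ and $\bar g=T^{-1}\sum_tx_{t-1}\tilde u_t^\top$. The group contributes to $\tr(\wh B-B)$ the amount
\[
\tr\{(I+\Delta)^{-1}\bar g\}=\tr\bar g-\tr(\Delta\bar g)+O\big(\|\Delta\|\,\|\Delta\|_F\|\bar g\|_F\big).
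\]
By (\ref{eq:unif}), $\|\Delta\|=o_p(1)$ uniformly over groups. By Lemma \ref{le:mom}(i), $\|\Delta\|_F\|\bar g\|_F$ has $L^2$ norm at most $Cs^2/T$.

Within the group, $R_0=I_s$ and $R_h=\Phi_0^h/2$ for $h\ge1$. With $O_h=R_{h+1}-\Psi R_h$, the cumulant formula for fourth moments gives
\[
T\,\Eb\tr(\Delta\bar g)=\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)\big\{\tr R_h\,\tr O_h+\tr(R_hO_h)\big\}-\tr\Psi .
\]
The last term is the contribution of the fourth cumulant. We have $O_0=0$, $R_{-1}=\Psi^\top$ and $O_{-1}=I-\Psi\Psi^\top$. The terms with $h\notin\{0,-1\}$ add up to $O(\varphi^3s^2)$. For small $\varphi$ we obtain
\[
T\,\Eb\tr(\Delta\bar g)=\{(1-1/T)(s+1)-1\}\tr\Psi+O(\varphi^3s^2)\ge cs^2 .
\]
Summing over groups, with $t_T=\sqrt{ps^2/T}$,
\[
V_T=N_T-t_T\{W_T+o_p(1)\},\qquad\Eb N_T=0,\quad\Eb W_T\ge c,\quad\Eb N_T^2+\Eb W_T^2\le C,
\]
where $N_T$ collects the terms $\tr\bar g$. Suppose that $V_T$ has a centered Gaussian limit along a subsequence. Pass to a further subsequence on which $1/t_T$ converges. Then $N_T/t_T-W_T$ has a centered limit and is bounded in $L^2$, so its mean tends to zero. This contradicts $\Eb W_T\ge c$.

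It remains to check that the contrast is admissible. Its oracle variance is $\Eb N_T^2$. The part of $N_T$ made of the products $\zeta_t^\top\zeta_{t-1}$ has variance $1/4$ and is uncorrelated with the rest. Thus $\Eb N_T^2\in[1/4,C]$, and the contrast can be normalized to unit variance while remaining bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rec}]
The function $\pp(\lambda,|x|)+\varsigma x^2/2$ is convex. Hence $\Tc$ is Lipschitz with constant $(1-\gamma\varsigma)^{-1}$. It vanishes on $[-\gamma\lambda,\gamma\lambda]$ and is the identity on $\{|z|\ge a\lambda\}$.

\emph{Selection.} By Lemma \ref{le:clt}(i), we may work under $\Pb^*$. Fix a row $i$ and write $\beta=\beta_i$, $P=P_i$. Put $\delta^1=\wh b_{1,i}-b_i$ and $\delta^k=-(\wh H_k-H)(\beta^{k-1}-\beta^{k-2})$ for $k\ge2$. Then $\omega^k=H(\beta-\beta^{k-1})+\sum_{j\le k}\delta^j$. Define an oracle trajectory driven by the same noise:
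\[
f^0=0,\qquad f^k=FPf^{k-1}+\gamma\sum_{j\le k}\delta^j,\qquad\tilde\beta^k=\beta+Pf^k .
\]
With this notation,
\begin{equation}\label{eq:iter}
\beta^k=\Tc\big(\beta+f^k+F(\beta^{k-1}-\tilde\beta^{k-1})\big).
\end{equation}
Let $\chi_k$ be the indicator that $\|f^j\|_\infty\le\gamma\lambda/2$ for all $j\le k$. When $\chi_k=1$, the signal condition gives $\Tc(\beta+f^j)=\tilde\beta^j$ for $1\le j\le k$. By (\ref{eq:iter}) and Lemma \ref{le:design}(i),
\begin{equation}\label{eq:contr}
\chi_k\|\Lambda(\beta^k-\tilde\beta^k)\|\le\varrho^k\|\Lambda\beta\|\le C\varrho^k .
\end{equation}

We now bound the probability that $\chi_L=0$. Define
\[
\phi^k=\gamma\sum_{j\le k}(FP)^{k-j}\chi_{j-1}\delta^j ,
\]
which equals $f^k-f^{k-1}$ when $\chi_{k-1}=1$. Take $q=2+\log d$, and put $\pi_k=\|\Lambda P\phi^k\|_{L^q}$ and $\upsilon_k=\|\chi_k\Lambda(\beta^k-\beta^{k-1})\|_{L^q}$, with $\pi_0=0$ and $\upsilon_0=1$. By (\ref{eq:contr}), $\upsilon_k\le C\varrho^k+\pi_k$.

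The $k$-th pair is independent of the earlier ones, and $n_k\ge cT/L\ge m^2\ell^6$. Apply (\ref{eq:high}) conditionally, with $A=\Lambda P$, and use (\ref{eq:small}). This gives
\[
\pi_k\le\varrho\,\pi_{k-1}+\epsilon_T\upsilon_{k-1},
\]
where $\epsilon_T\to0$ uniformly in $i$ and $k$. By induction, $\pi_k\le\varrho^{k/2}$ and $\upsilon_k\le C\varrho^{k/2}$.

Apply (\ref{eq:high}) again, now with $A$ a row of $(FP)^{k-j}$, and use $n_j\ge cT/j^2$. For every coordinate $h$,
\[
\Big\|\sum_{k\le L}|\one_h^\top\phi^k|\Big\|_{L^q}\le C\sqrt{\frac qT}\sum_{k\ge1}\sum_{j\le k}\varrho^{k-j}\,j\,\varrho^{j/2}\le C\sqrt{\frac qT}.
\]
If $\chi_L=0$, then $f^k=\sum_{j\le k}\phi^j$ at the first $k$ with $\chi_k=0$. One of the sums on the left then exceeds $\gamma\lambda/2$. By Markov's inequality, the probability that this occurs in some row is at most $d\,\{C\lambda^{-1}\sqrt{q/T}\}^q\to0$.

When $\chi_L=1$, (\ref{eq:contr}) gives $\|F(\beta^{L-1}-\tilde\beta^{L-1})\|_\infty\le C\varrho^L\le\gamma\lambda/2$. The argument of $\Tc$ in (\ref{eq:iter}) at $k=L$ is then within $\gamma\lambda$ of $\beta$ in every coordinate, so $\wh S_i=S_i$.

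\emph{Estimation.} It now suffices to study Step B with the true supports. For later use, we run it on a stretch of $T'\le T$ dates such that
\begin{equation}\label{eq:stretch}
L\big(m^2+L+\max_is_i\big)=o(T').
\end{equation}
For $T'=T$ this holds by (\ref{eq:rate}) and (\ref{eq:small}). The block length is $n\sim T'/(2L)$.

Under $\Pb^*$, apply Lemma \ref{le:avg} on $\Rb^{\Ac}$, with $\vartheta=\theta_{0,\Ac}$, $\Hc=\Hb_{\Ac\Ac}$ and $\wh\Hc_k=(I_p\otimes\wh H_k)_{\Ac\Ac}$. The inputs are unbiased. Lemma \ref{le:design} gives the bounds on $\vartheta$ and $(I-\gamma\Hc)^k$, and (\ref{eq:score})--(\ref{eq:second}) give the bound on $\wh g_1$. Since $\Delta_1$ is block-diagonal, (\ref{eq:second}) also gives
\[
\Eb^*\|\Delta_1^\top v\|^2=\sum_i\sum_{j\in S_i}\Eb^*\{v_i^\top(\wh H_1-H)\one_j\}^2\le C\max_is_i\,\|v\|^2/n=o(1)\|v\|^2 .
\]

Let $\Ic$ be the set of dates in the last $L-L_0$ pairs, so that $|\Ic|\sim T'$. By (\ref{eq:second}), $\bar g$ differs from $(G_\Ic)_\Ac/|\Ic|$ by an average of independent centered terms, whose second moment in a unit direction is $O(m^2/(n^2L))=o(1/T')$. The estimation error $D$ therefore satisfies
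\begin{equation}\label{eq:lin}
D=\Hb_{\Ac\Ac}^{-1}\frac{(G_\Ic)_\Ac}{|\Ic|}+R,\qquad\sup_{\|v\|=1}\Eb^*\langle v,R\rangle^2=o(1/T'),\qquad\|\Eb^*R\|\le C\sqrt p\,\varrho^{L_0}.
\end{equation}
Take $T'=T$. By Lemma \ref{le:clt}(i), $\sqrt TQ_TR\to0$ in probability under the true law as well. Lemma \ref{le:clt}(ii) gives the limit distribution.

Finally, each coordinate of this estimator is a polynomial in the data, and the data have a Lebesgue density. The polynomial is not identically zero, since by (\ref{eq:lin}) its $\Pb^*$-mean is within $o(\lambda)$ of $\theta_{0,j}$. It is therefore almost surely nonzero, and the support is exactly $\Ac$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:low}]
For $j=2,\ldots,p$, let $\Phi_j=I/2+\delta\one_1\one_j^\top$, with $\mu=0$, $\varepsilon_t\sim\Nc(0,I)$ and $\Sigma_\eta=(\pi^2/2)(I-\Phi_j\Phi_j^\top)$. For small $\delta$, Assumptions \ref{as:model}--\ref{as:pers} hold. The parameter of design (P) is $\Phi_j/2$, so the supports are distinct in both designs.

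The latent chains have the same stationary law. Between two of the models, the transition matrices and the innovation covariances differ by $O(\delta)$ in Frobenius norm. The Kullback--Leibler divergence between the latent paths is thus at most $CT\delta^2$. By data processing, the same bound holds for the returns. By Fano's inequality, the largest error probability is at least $1-(CT\delta^2+\log2)/\log(p-1)$. Choose $\delta$ as a small multiple of $\sqrt{\log p/T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inf}]
\emph{The population system.} We have $\Eb[w_tw_t^\top]=K_0-K_1\Phi^\top$ and $\Eb[w_tw_{t-1}^\top]=K_1$. The block tridiagonal operator $\mathsf N$ acting on $(\nu_l)_{l\ge1}$ in (\ref{eq:sys}) is therefore the covariance operator of $(w_{t-1};w_{t-2};\ldots)$. Hence $\kappa I\preceq\mathsf N\preceq CI$.

The operator $\Hc=\Hc(B)$ is bounded and block triangular, with diagonal $(\mathsf N,I)$. After decreasing $\gamma_0$ and increasing $\varrho<1$ if necessary, $\|(I-\gamma\Hc)^k\|\le C\varrho^k$. In particular, $\Hc^{-1}$ is bounded and the solution is unique.

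The right side of the equation for $\nu$ is supported on the first lag. In the series $\mathsf N^{-1}=\gamma\sum_k(I-\gamma\mathsf N)^k$, only terms with $k\ge l-1$ contribute to lag $l$. Hence $\|\nu_l\|\le C\varrho^l$ and $\|\vartheta_0\|^2\le Cp$.

The first equations in (\ref{eq:sys}) say that $\sum_{l\ge0}\nu_l^\top w_{t-l}$ is uncorrelated with the past of $(w_t)$, and hence with the past of $(x_t)$. The second equations say that this variable equals $x_t-\sum_{l\ge1}\psi_l^\top x_{t-l}$. It is therefore $u_t$, which gives $\psi_l=\Psi_l^\top$ and $\nu_1=-\Xi^\top$.

Let $\Lc$ be the derivative of $B\mapsto b(B)-\Hc(B)\vartheta_0$ in the coordinates $\Ac$. It is bounded because $\sum_l\|\nu_l\|\le C$. Thus $\Jc=\Hc^{-1}\Lc$ is bounded.

\emph{The estimated systems.} By Theorem \ref{th:rec} and Lemma \ref{le:clt}(i), we may use the true supports and work under $\Pb^*$. Each stretch has length $T'\sim T/(2L)$. Condition (\ref{eq:stretch}) holds because $\bar sL^2=o(T)$ and $L^3\le8\ell^6=o(T)$.

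The errors $D_k=\wh B_k-B$ and $D_k'=\wh B_k'-B$ are i.i.d., are supported on $\Ac$, and satisfy (\ref{eq:lin}). By (\ref{eq:score}),
\begin{equation}\label{eq:dir}
\Eb^*\langle A,D_k\rangle^2\le C\|A\|_F^2/T',\qquad\|\Eb^*D_k\|_F\le\epsilon:=C\sqrt p\,\varrho^{L_0}=o(1/T).
\end{equation}
Let $E$ be one of the three $p\times p$ blocks of $D_k$, or its transpose. Each column of $E$ has at most $\bar s$ entries that can be nonzero. Applying (\ref{eq:dir}) to each coordinate of $Ev$ and summing gives
\begin{equation}\label{eq:gain}
\Eb^*\|Ev\|^2\le C\bar s\|v\|^2/T' .
\end{equation}

The operator $\Delta_k=\wh\Hc_k-\Hc$ is a sum of boundedly many terms. Each is a shift in the lag followed by left multiplication by a matrix. That matrix is either a block as in (\ref{eq:gain}), possibly multiplied by a bounded deterministic matrix, or a product of two independent such blocks. Applying (\ref{eq:gain}) once or twice, column by column, yields
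\[
\Eb^*\|\Delta_k^\top v\|^2\le C\{\bar s/T'+(\bar s/T')^2\}\|v\|^2=o(1)\|v\|^2,\qquad\|\Eb^*\Delta_k\|\le C\epsilon .
\]

Next, expanding the product term in (\ref{eq:sys}),
\[
\wh g_k=\wh b_k-\wh\Hc_k\vartheta_0=\Lc\,\frac{D_k+D_k'}2+R_k' .
\]
The remainder $R_k'$ vanishes in the equations for $\psi$. In the $l$-th equation for $\nu$, it equals
\[
\tfrac12\big\{D_k^{K_1}(D_k'^{\,\Phi})^\top+D_k'^{\,K_1}(D_k^{\Phi})^\top\big\}\nu_l,
\]
where superscripts indicate blocks. For a unit direction $v$ with components $v_l$ in these equations, $W=\sum_lv_l\nu_l^\top$ satisfies $\|W\|_F\le C$. By independence, (\ref{eq:dir}) and (\ref{eq:gain}),
\[
\Eb^*\big\langle W,D_k^{K_1}(D_k'^{\,\Phi})^\top\big\rangle^2\le\frac C{T'}\,\Eb^*\|W^\top D_k^{K_1}\|_F^2\le\frac{C\bar s}{T'^2}=o(1/T').
\]
The other product is treated in the same way, and $\|\Eb^*R_k'\|\le C\epsilon^2$. All conditions of Lemma \ref{le:avg} therefore hold with $n=T'$. In every unit direction, $\wh\vartheta-\vartheta_0-\Hc^{-1}\bar g$ has second moment $o(1/T)$.

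\emph{The limit.} Substitute (\ref{eq:lin}) for $D_k$ and $D_k'$ in $\bar g$. The resulting remainders, together with $R_k'$, are independent across $k$. Their means are $O(\epsilon)$ and their directional second moments are $o(1/T')$. Their average over $k>L_0$ thus has directional second moment $o(1/T)$.

Let $\Ic$ be the union of the sets of dates in (\ref{eq:lin}) over the last $2(L-L_0)$ stretches, so that $|\Ic|/T\to1$. We have shown that
\[
\sqrt T\,Q_T(\wh\vartheta-\vartheta_0)=\sqrt T\,Q_T\Jc\,\Hb_{\Ac\Ac}^{-1}\frac{(G_\Ic)_\Ac}{|\Ic|}+o_p(1)
\]
under $\Pb^*$. By Lemma \ref{le:clt}(i), the same holds under the true law, and Lemma \ref{le:clt}(ii) completes the proof.
\end{proof}

\end{document}
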